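# Approximate independence and density estimation for samples with negative regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that real random variables $X_1,\dots,X_n$ with negative regression are close to independent in Hellinger distance. Averaged over all choices of $k$ of the variables, the squared distance between their joint law and the product of their laws is at most $Ck^2/n$. The constant is absolute, the marginals are arbitrary, and the order is optimal. For identically distributed variables, we deduce that every countable, uniformly bounded Glivenko–Cantelli class keeps that property in mean, and that a countable class of VC dimension $d$ has expected uniform deviation at most $C\sqrt{d/n}$. Minimum distance density estimators therefore keep their classical risk bound. We also show that wavelet thresholding attains the independent-sample minimax $L^p$ rates ($1\le p<\infty$) for compactly supported densities in $B^s_{r,q}$ with $s>1/r$, up to a logarithm in the boundary case. Negative orthant dependence alone gives none of these conclusions.

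**Keywords:** Negative regression; Hellinger distance; Empirical process; Wavelet estimator; Besov space

## 1 Introduction

Real random variables $X_1,\dots,X_n$ have *negative regression* (NR) if

$$x\longmapsto \mathbf P(X_j>t\mid X_J=x)$$

is coordinatewise nonincreasing on a set of full probability, for all $t\in\mathbb R$, $J\subset\{1,\dots,n\}$ and $j\notin J$. Dubhashi and Ranjan [11] require this monotonicity for every increasing function of the variables outside $J$. Their condition implies ours. It also implies negative dependence (ND), which means that all upper and lower orthant probabilities are at most those of independent variables with the same marginals.

Examples of NR include sampling without replacement, antithetic pairs, and independent log-concave variables conditioned on their sum [12]. Unions of independent NR families are NR. By Fubini's theorem, applied with rational $t$, conditioning on some of the variables almost surely leaves the others NR.

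Donoho et al. [9] determined the $L^p$ rates of wavelet density estimators for independent data. Doosti and Chaubey [10] studied the linear estimator for ND data, and Xu [20] asserted the independent rates for linear and thresholding estimators under ND alone. The proof in [20] writes the scaling function as a difference of two monotone functions and treats both as square integrable. However, a monotone function in $L^2(\mathbb R)$ vanishes, and Example 4.1 below shows that the asserted rates are false. The underlying question remains: when is a negatively dependent sample as good as an independent one for statistics that are *not* monotone?

Earlier results mostly concern monotone statistics or weak distances. Newman [17] bounds differences of characteristic functions by covariances. Garbe and Vondrák [13] prove concentration for all Lipschitz functions under the condition of [11], for binary variables. Closeness to independence in total variation is classical for sampling without replacement, with the bound $k^2/n$ for $k$ draws from $n$ items [7].

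We show that the order $k^2/n$ holds in squared Hellinger distance for every NR vector (Theorem 2.2). The key is an inequality for two variables: under NR, a single rank covariance controls the Hellinger distance from independence (Theorem 2.1). Section 3 transfers uniform laws of large numbers and the VC bound to identically distributed NR samples. Section 4 treats density estimation.

Throughout, $C$ denotes absolute constants that may change from line to line. We write $A\lesssim B$ when $A/B$ is bounded by a constant depending only on fixed model parameters, and $A\sim B$ when also $B\lesssim A$. The law of $X_I$ is $P_I$, and that of $X_i$ is $P_i$. For finite measures $P,Q$ with densities $p,q$ with respect to a common measure, set

$$D(P,Q)=\int\frac{(p-q)^2}{p+q}.$$

For probability measures, $D$ lies between $\int(\sqrt p-\sqrt q)^2$ and twice that quantity, and the total variation distance is at most $\sqrt D$. The divergence $D$ decreases under measurable maps. Its restriction to an open set is lower semicontinuous under weak convergence.

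Let $\phi,\psi$ be a compactly supported orthonormal scaling function and wavelet, of regularity greater than $\max(s,1)$. Write $\alpha_{jk},\beta_{jk}$ for the corresponding coefficients of $f$. Let $\mathcal B^s_{r,q}(L)$ be the set of densities supported in $[0,1]$ whose $B^s_{r,q}(\mathbb R)$ norm is at most $L$. We use two known results.

**Theorem 1.1** (Sauer, Haussler; see [6, 15]) *Let $\mathcal A$ have VC dimension at most $d\ge1$. It cuts out at most $(en/d)^d$ subsets of any $n\ge d$ points. For every probability $\mu$ and $0<\delta\le1$, it has a subclass of size at most $(C/\delta)^d$ that approximates each member within $\delta$ in the distance $\mu(A\triangle A')$.*

**Theorem 1.2** (Härdle et al. [14]) *Let $1\le r,q\le\infty$, $s>1/r$ and $f\in\mathcal B^s_{r,q}(L)$. Then $\|f\|_\infty\lesssim1$ and $\|\beta_{j\cdot}\|_r\lesssim2^{-j(s+1/2-1/r)}$. Moreover, $\|\sum_ka_k\psi_{jk}\|_p\lesssim2^{j(1/2-1/p)}\|a\|_p$ for $p\ge1$, and likewise for $\phi$.*

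## 2 Approximate independence

The copula of an NR pair is convex in each variable. Its pure second derivatives are therefore easy to control, but its density is the mixed derivative, for which separate convexity gives no $L^1$ estimate (see [5]). We obtain a suitable estimate from the contact set method of Alexandrov, Bakelman and Pucci [2].

**Lemma 2.1** *Let $H$ be continuous on $[-1,2]^2$, convex in each variable, and bounded in absolute value by $\varepsilon$. Let $\lambda$ be Lebesgue measure, and suppose that $\pi=\lambda+\partial_x\partial_yH$ is a nonnegative measure. Then the restrictions to $(0,1)^2$ satisfy $D(\pi,\lambda)\le164\,\varepsilon$.*

*Proof* By mollification and lower semicontinuity, we may assume that $H$ is smooth and satisfies the hypotheses on $[-\frac12,\frac32]^2$. Put $R=[0,1]^2$ and $p=1+H_{xy}\ge0$. Integration gives

$$\int_Rp\le1+4\varepsilon. \tag{1}$$

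Thus $D\le2+4\varepsilon$, and we may assume $0<\varepsilon<1/26$. Convexity gives $|H_x|,|H_y|\le4\varepsilon$ on $R$, so $|\nabla H|\le6\varepsilon$ there.

Let $w(x,y)=x^2+xy+y^2$ and $R_0=[13\varepsilon,1-13\varepsilon]^2$. Given $z_0\in R_0$, let $z$ minimize $w(z-z_0)-H(z)$ over $R$. Then

$$\tfrac12|z-z_0|^2\le w(z-z_0)\le H(z)-H(z_0)\le6\varepsilon|z-z_0|,$$

so $z$ is an interior point. Hence $\nabla(w-H)(z)=\nabla w(z_0)$, and the Hessian

$$M(z)=\begin{pmatrix}2-H_{xx}&2-p\\2-p&2-H_{yy}\end{pmatrix}$$

is positive semidefinite.

Let $\Gamma\subset R$ be the set where $M$ is positive semidefinite. We have shown that the image of $\Gamma$ under $\nabla(w-H)$ contains $\nabla w(R_0)$, which has area $3(1-26\varepsilon)^2$. On $\Gamma$ both diagonal entries lie in $[0,2]$, so

$$0\le\det M\le4-(2-p)^2=p(4-p).$$

The area formula now gives

$$\int_Rp(4-p)_+\ge3-156\,\varepsilon. \tag{2}$$

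Finally,

$$\frac{(p-1)^2}{p+1}\le2p+1-p(4-p)_+,$$

because the right side equals $(p-1)^2$ for $p\le4$ and $2p+1$ otherwise. Integrate this and use (1) and (2). □

For a variable $X_i$ with distribution function $F_i$, define its randomized rank

$$U_i=F_i(X_i-)+\xi_i\,[F_i(X_i)-F_i(X_i-)],$$

where the $\xi_i$ are uniform on $[0,1]$ and independent of each other and of the sample. Then $U_i$ is uniform and $X_i=F_i^{-1}(U_i)$ almost surely. Put $\ell(u)=\ln(u/(1-u))$.

**Theorem 2.1** *If $X_1,X_2$ are NR, then*

$$D(P_{\{1,2\}},P_1\otimes P_2)\le-C\operatorname{Cov}\big(\ell(U_1),\ell(U_2)\big).$$

*Consequently, any $m$ NR variables satisfy*

$$\sum_{i\ne j}D(P_{\{i,j\}},P_i\otimes P_j)\le Cm. \tag{3}$$

*Proof* Let $\pi$ be the law of $(U_1,U_2)$. It suffices to bound $D(\pi,\lambda)$. Set

$$H(u,v)=\mathbf P(U_1\le u,\,U_2\le v)-uv.$$

The probability $\mathbf P(U_2\le v\mid X_2)$ is a nonincreasing function of $X_2$. By NR, $\mathbf P(U_2\le v\mid U_1=u)$ is therefore nondecreasing in $u$. Thus $H$ is convex in $u$, and by symmetry also in $v$. It vanishes on the boundary of the unit square, so $H\le0$. Hoeffding's covariance identity gives

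$$-\operatorname{Cov}\big(\ell(U_1),\ell(U_2)\big)=\iint\frac{|H(u,v)|}{u(1-u)\,v(1-v)}\,du\,dv. \tag{4}$$

Partition $(0,1)$ into the halves of the intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, and their reflections about $1/2$. For each such interval $I$, the concentric interval $3I$ lies in $(0,1)$, and $u(1-u)\le C|I|$ on $I$.

A nonnegative concave function $g$ on $[0,1]$ satisfies

$$g(u')\le g(u)\max\{u'/u,\ (1-u')/(1-u)\}.$$

This factor is at most $5/2$ for $u\in I$ and $u'\in3I$. Applying the inequality to $-H$ in each variable gives, for any two intervals $I,J$ of the partition,

$$\sup_{3I\times3J}|H|\le C\iint_{I\times J}\frac{|H(u,v)|}{u(1-u)\,v(1-v)}\,du\,dv.$$

Map $I\times J$ affinely onto the unit square and divide $H$ by $|I||J|$. By Lemma 2.1, this rectangle contributes at most $164\sup_{3I\times3J}|H|$ to $D(\pi,\lambda)$. The edges of the rectangles carry no mass, since the marginals are uniform. Summing and using (4) proves the first assertion.

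For (3), observe that $\operatorname{Var}\sum_i\ell(U_i)\ge0$. Hence the sum of $-\operatorname{Cov}(\ell(U_i),\ell(U_j))$ over $i\ne j$ is at most $m\operatorname{Var}\ell(U_1)\le Cm$. □

To pass from pairs to larger sets, we reveal the variables in random order, as in correlation rounding [19]. The next lemma serves as a chain rule; compare [16].

**Lemma 2.2** *Let $P,Q$ be probability measures, and let $\varphi$ be a version of $4\,(dP/d(P+Q))^2$ with values in $[0,4]$. For every probability measure $Q'$,*

$$D(Q',P)\le D(Q,P)+\int\varphi\,d(Q-Q')+4D(Q',Q).$$

*Proof* Take densities $p,q,q'$ with respect to $P+Q+Q'$. We have $D(Q,P)=\int4p^2/(p+q)-2$, and similarly for $Q'$. Where $p>0$,

$$\frac{4p^2}{p+q'}=\frac{4p^2}{p+q}+\varphi\,(q-q')+\frac{4p^2(q-q')^2}{(p+q)^2(p+q')}.$$

The last term is at most $4(q-q')^2/(q+q')$, since $p^2(q+q')\le(p+q)^2(p+q')$. Where $p=0$, either $\varphi=0$ or $q=0$, and in both cases $\varphi(q-q')+4(q-q')^2/(q+q')\ge0$. Integration completes the proof. □

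Let $(I_1,\dots,I_n)$ be a uniform random permutation, independent of the sample, and put $Y_t=X_{I_t}$. Let $Q_t$ be the conditional law of $Y_t$ given the permutation and $Y_1,\dots,Y_{t-1}$.

**Lemma 2.3** *Under NR, $d_t:=\mathbf E\,D(Q_t,P_{I_t})\le Ct/n$ for $1\le t\le n/2$.*

*Proof* Clearly $d_1=0$. Condition on $I_u,Y_u$ for $u<t$. The remaining $m=n-t+1$ variables have an NR law $P'$.

Given also $I_t=i$ and $I_{t+1}=j$, the measure $Q_{t+1}$ is the law of $X_j$ given $X_i$ under $P'$. Its mean is $P'_j$, and the mean of $D(Q_{t+1},P'_j)$ is $D(P'_{\{i,j\}},P'_i\otimes P'_j)$. Apply Lemma 2.2 with $P=P_j$, $Q=P'_j$ and $Q'=Q_{t+1}$. The linear term has mean zero, so the conditional mean of $D(Q_{t+1},P_j)$ is at most

$$D(P'_j,P_j)+4D(P'_{\{i,j\}},P'_i\otimes P'_j).$$

Average over the $m(m-1)$ pairs and over the conditioning. By (3), $d_{t+1}\le d_t+C/(m-1)$. Since $m-1\ge n/2$ for $t\le n/2$, the result follows. □

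**Theorem 2.2** *Let $X_1,\dots,X_n$ be NR, with arbitrary marginal laws. For $1\le k\le n$,*

$$\binom nk^{-1}\sum_{|I|=k}D\Big(P_I,\bigotimes_{i\in I}P_i\Big)\le\frac{Ck^2}{n}. \tag{5}$$

*If $k\le n/2$, one can also construct $Y_1^*,\dots,Y_k^*$ which, given the permutation, are independent with laws $P_{I_1},\dots,P_{I_k}$, and which satisfy*

$$\frac1k\sum_{t\le k}\mathbf P(Y_t\ne Y_t^*)\le C\sqrt{k/n}. \tag{6}$$

*Proof* Since $D\le2$, we may assume $k\le n/2$. Fix the permutation. For $0\le t\le k$, let $R_t$ be the product of the law of $(Y_1,\dots,Y_t)$ with $P_{I_{t+1}},\dots,P_{I_k}$.

Apply Lemma 2.2 with $P=R_0$, $Q=R_{t-1}$ and $Q'=R_t$. The function $\varphi$ can be chosen to depend only on the first $t-1$ coordinates. On these coordinates $R_t$ and $R_{t-1}$ agree, so the linear term vanishes. Therefore

$$D(R_k,R_0)\le4\sum_{t\le k}D(R_t,R_{t-1}).$$

The average of $D(R_t,R_{t-1})$ over permutations is $d_t$, and Lemma 2.3 gives (5).

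For (6), at each step couple $Q_t$ maximally with $P_{I_t}$, using fresh randomness. Then $Y_t^*$ has conditional law $P_{I_t}$ given the past, and $\mathbf P(Y_t\ne Y_t^*)\le\sqrt{d_t}$. □

**Remark 2.1** The order in (5) is optimal. Take $n/2$ independent pairs $(U,1-U)$ with $U$ uniform. A random $k$-subset contains a complete pair with probability at least $1-e^{-k(k-1)/(2n)}$, and its joint law is then singular with respect to the product law. Thus $k=o(\sqrt n)$ is exactly the range in which the left side of (5) tends to zero uniformly over NR vectors.

## 3 Empirical processes

Theorem 2.2 involves only a subsample. To reach rates of order $n^{-1/2}$, we combine it with a Bernstein inequality for the full sample and for arbitrary bounded functions.

**Lemma 3.1** *Under NR, all square integrable $f_i(X_i)$ satisfy*

$$\operatorname{Var}\sum_if_i(X_i)\le2\sum_i\operatorname{Var}f_i(X_i).$$

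*Proof* On the direct sum of the centered spaces $L^2_0(P_i)$, define the bounded self-adjoint operator

$$(Af)_i=-\sum_{j\ne i}\mathbf E[f_j(X_j)\mid X_i].$$

Then $\operatorname{Var}\sum_if_i(X_i)=\langle f,(\mathrm{Id}-A)f\rangle$, so $A\le\mathrm{Id}$.

By NR, $A$ preserves the cone of tuples of bounded nondecreasing centered functions. For $f$ in this cone, Chebyshev's association inequality gives $\langle f,A^mf\rangle\ge0$ for all $m$. The spectral measure of $f$ is supported in $(-\infty,1]$. It has no mass below $-1$, since otherwise its odd moments would tend to $-\infty$. The cone spans a dense subspace, so $A\ge-\mathrm{Id}$. □

In the terminology of [1], Lemma 3.1 and its conditional versions say that NR implies spectral independence. Exponential bounds under related hypotheses appear in [8] and, with additional assumptions on conditional marginals, in [21]. The next proof adapts the trickle-down method of Oppenheim [18], in the continuous form used by Chen et al. [4].

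**Lemma 3.2** *Assume NR. Let $G=\sum_ig_i(X_i)$ with $0\le g_i\le1$. Let $\mathbf E_t$ and $\operatorname{Var}_t$ refer to the law with density proportional to $e^{tG}$. For $0\le t<\ln2$ and all square integrable $f_i(X_i)$,*

$$\operatorname{Var}_t\sum_if_i(X_i)\le\kappa(t)\sum_i\operatorname{Var}_tf_i(X_i),\qquad\kappa(t)=\frac2{2-e^t}.$$

*Proof* We use induction on $n$, the case $n=1$ being trivial. Let $K(t)\le n$ be the best constant. It is locally Lipschitz, because changing $t$ by $\delta$ changes the density by a factor of at most $e^{n|\delta|}$. Also $K(0)\le2=\kappa(0)$ and $\kappa'=\kappa(\kappa-1)$. By Gronwall's lemma, it suffices to prove $K'\le K(K-1)$ at points of differentiability where $K>\kappa$.

Fix such a point $t$ and write $K=K(t)$. Normalize so that $\mathbf E_tf_i=0$ and $\sum_i\mathbf E_tf_i^2=1$. Put

$$F=\sum_if_i(X_i),\qquad W=\sum_if_i(X_i)^2,\qquad R(u)=\operatorname{Var}_uF-K\,\mathbf E_uW,$$

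and let $\tau=-R(t)\in[0,K]$.

Let $b_k=\mathbf E_t[F\mid X_k]$. The operator $f\mapsto b$ on centered tuples is self-adjoint with spectrum in $[0,K]$. Hence $\|b-Kf\|^2\le K\tau$, and

$$\sum_k\mathbf E_t|b_k^2-K^2f_k^2|\le2K\sqrt{K\tau}.$$

Conditioning commutes with the change of law. The induction hypothesis and $\kappa(t)<K$ therefore give

$$\mathbf E_t[F^2\mid X_k]\le b_k^2+K\,\mathbf E_t[W-f_k^2\mid X_k].$$

It follows that

$$\begin{aligned}
R'(t)&=\sum_k\mathbf E_t\big[g_k(F^2-KW)\big]+\tau\,\mathbf E_tG\\
&\le\sum_k\mathbf E_t\big[g_k(b_k^2-Kf_k^2)\big]+n\tau\ \le\ K(K-1)+C_n\sqrt\tau,
\end{aligned}$$

where $C_n$ depends only on $n$.

Since $F^2\le nW$ and $0\le G\le n$, the derivative $R''$ is bounded near $t$, uniformly in $f$. For small $\delta>0$ we obtain

$$R(t+\delta)\le-\tau+\delta K(K-1)+C_n\delta\sqrt\tau+O(\delta^2)\le\delta K(K-1)+O(\delta^2).$$

Moreover, $\mathbf E_{t+\delta}W=\sum_i\operatorname{Var}_{t+\delta}f_i+O(\delta^2)=1+O(\delta)$, again uniformly in $f$. Thus $K(t+\delta)\le K+\delta K(K-1)+O(\delta^2)$, as required. □

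**Lemma 3.3** (Bernstein's inequality) *Assume NR. Let $g_i$ be measurable functions with $\sup g_i-\inf g_i\le b$. Put $S=\sum_i[g_i(X_i)-\mathbf Eg_i(X_i)]$ and $v=\sum_i\operatorname{Var}g_i(X_i)$. For $0\le t<1/(2b)$ and $x>0$,*

$$\ln\mathbf Ee^{tS}\le\frac{vt^2}{1-2bt},\qquad\mathbf P(|S|\ge x)\le2\exp\Big(-\frac{x^2}{4(v+bx)}\Big).$$

*Proof* Take $b=1$ and center the $g_i$, so that $|g_i|\le1$. Adding constants to the $g_i$ does not change the tilted law, so Lemma 3.2 applies.

Put $\Lambda(t)=\ln\mathbf Ee^{tS}$ and $V(t)=\sum_i\mathbf E_tg_i^2$. Then $\Lambda''\le\kappa V$. By the Cauchy–Schwarz inequality and Lemma 3.2,

$$V'=\operatorname{Cov}_t\Big(\sum_ig_i^2,\,S\Big)\le\kappa V.$$

Since $\exp\int_0^t\kappa=e^t/(2-e^t)$, two integrations give

$$\Lambda'(t)\le v\Big(\frac{e^t}{2-e^t}-1\Big)=\frac{2v(1-e^{-t})}{2e^{-t}-1}\le\frac{2vt}{1-2t}.$$

Integrating again proves the first bound. For the second, apply Markov's inequality to $\pm S$ with $t=x/(2(v+x))$. □

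From now on the $X_i$ have a common law $\mu$. Let $\hat\mu_n$ be their empirical measure, and let $\hat\mu_k^*$ be that of $k$ independent observations from $\mu$.

**Theorem 3.1** *Let $X_1,\dots,X_n$ be NR with common law $\mu$. Let $\mathcal G$ be a countable class of measurable functions with values in $[0,1]$. For $1\le k\le n/2$,*

$$\mathbf E\sup_{g\in\mathcal G}|\hat\mu_ng-\mu g|\le\mathbf E\sup_{g\in\mathcal G}|\hat\mu_k^*g-\mu g|+C\sqrt{k/n}, \tag{7}$$

$$\mathbf E\sup_{g\in\mathcal G}\hat\mu_ng\le2\,\mathbf E\sup_{g\in\mathcal G}\hat\mu_k^*g+Ck/n. \tag{8}$$

*In particular, if $\mathcal G$ is Glivenko–Cantelli for independent sampling from $\mu$, then the left side of (7) tends to zero as $n\to\infty$, uniformly over NR samples with marginal $\mu$.*

*Proof* Given the sample, $k^{-1}\sum_{t\le k}g(Y_t)$ has mean $\hat\mu_ng$. By Jensen's inequality, it suffices to bound the corresponding suprema for $Y_1,\dots,Y_k$. Then (7) follows from (6), and taking $k=\lfloor\sqrt n\rfloor$ gives the last assertion.

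For (8), we use a different coupling. At step $t$, let $p,q$ be densities of $\mu,Q_t$. Mark the index $t$ with probability $(1-2p/q)_+(Y_t)$, and toss an independent fair coin $\epsilon_t\in\{0,1\}$.

On the event that $t$ is unmarked and $\epsilon_t=1$, the variable $Y_t$ has conditional subdensity $\min(q/2,p)\le p$. On this event put $Y_t^*=Y_t$. Otherwise draw $Y_t^*$ from the normalized density $p-\min(q/2,p)$. The $Y_t^*$ are then independent with law $\mu$.

Since $(q-2p)_+\le2(q-p)^2/(q+p)$, the number $N$ of marked indices satisfies

$$\mathbf EN\le2\sum_{t\le k}d_t\le Ck^2/n.$$

The coins are independent of the $Y_t$ and of the marks. Hence, for every $g\in\mathcal G$,

$$\sum_{t\le k}g(Y_t)\le N+2\,\mathbf E\Big[\sum_{t\le k}g(Y_t^*)\ \Big|\ Y_1,\dots,Y_k,\ \text{marks}\Big].$$

Take suprema and expectations, and divide by $k$. □

**Theorem 3.2** *Let $X_1,\dots,X_n$ be NR with common law $\mu$. If $\mathcal A$ is a countable class of Borel sets of VC dimension at most $d\ge1$, then*

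$$\mathbf E\sup_{A\in\mathcal A}|\hat\mu_n(A)-\mu(A)|\le C\sqrt{d/n}.$$

*Proof* Put $\eta=\sqrt{d/n}$. We may assume $\eta\le1/16$. Let $J$ be the least integer with $4^{-J}\le\eta^2$.

By Theorem 1.1, there are maps $\pi_j:\mathcal A\to\mathcal A$ taking at most $e^{Cdj}$ values, with $\mu(A\triangle\pi_jA)\le4^{-j}$. We take $\pi_0$ constant. For $M$ functions bounded by $1$ with variances at most $\sigma^2$, the exponential moment bound of Lemma 3.3 gives

$$\mathbf E\max|\hat\mu_ng-\mu g|\le C\Big(\sigma\sqrt{\ln(2M)/n}+\ln(2M)/n\Big).$$

Apply this to the differences $1_{\pi_jA}-1_{\pi_{j-1}A}$ and sum over $j$. We obtain

$$\mathbf E\sup_A|(\hat\mu_n-\mu)(\pi_JA)|\le n^{-1/2}+C\sum_{j=1}^J\big(2^{-j}\sqrt j\,\eta+j\eta^2\big)\le C\eta.$$

The remaining error is at most $\eta^2+\sup_{B\in\mathcal D}\hat\mu_n(B)$, where

$$\mathcal D=\{A\triangle A':A,A'\in\mathcal A,\ \mu(A\triangle A')\le\eta^2\}.$$

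We bound this supremum by (8) with $k=\lfloor\eta n\rfloor$. Take $n$ independent observations from $\mu$, and let $Z$ be the largest number of the first $k$ that lie in a single $B\in\mathcal D$. By Markov's inequality, with conditional probability at least $1/2$ a maximizing $B$ contains at most $2d$ of the other observations.

Now condition on the $n$ values and permute them at random, so that the first $k$ form a uniform random subset. The class $\mathcal D$ cuts out at most $(en/d)^{2d}\le\eta^{-6d}$ subsets $T$. Let $z\ge2d$ be an integer, and put $u=\max(z,|T|-2d)$, so that $|T|\le2u$. The random subset contains at least $u$ points of $T$ with probability at most

$$2^{|T|}(k/n)^u\le(4\eta)^u\le\eta^{z/2}.$$

Consequently $\mathbf P(Z\ge z)\le2\eta^{z/2-6d}$, and $\mathbf EZ\le Cd$. By (8),

$$\mathbf E\sup_{B\in\mathcal D}\hat\mu_n(B)\le Cd/k+Ck/n\le C\eta.\qquad\square$$

## 4 Density estimators

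Suppose that $\mu$ has density $f$. We begin with the minimum distance estimator of Yatracos; see [6].

Let $\mathcal F$ be a countable class of densities, and let $\mathcal A$ consist of the sets $\{g>g'\}$ with $g,g'\in\mathcal F$. Choose $\hat f_n^{\rm md}\in\mathcal F$ to minimize $\sup_{A\in\mathcal A}|\int_Ag-\hat\mu_n(A)|$ within $1/n$.

**Theorem 4.1** *Let $X_1,\dots,X_n$ be NR with common density $f$. If $\mathcal A$ has VC dimension at most $d\ge1$, then*

$$\mathbf E\|\hat f_n^{\rm md}-f\|_1\le3\inf_{g\in\mathcal F}\|g-f\|_1+C\sqrt{d/n}.$$

*Proof* For $g\in\mathcal F$, Scheffé's identity and the definition of the estimator give

$$\|\hat f_n^{\rm md}-g\|_1\le4\sup_{A\in\mathcal A}\Big|\int_Ag-\hat\mu_n(A)\Big|+\frac2n\le2\|g-f\|_1+4\sup_{A\in\mathcal A}|\hat\mu_n(A)-\mu(A)|+\frac2n.$$

Apply the triangle inequality and Theorem 3.2. □

We turn to wavelets. Put $\hat\alpha_{jk}=\hat\mu_n\phi_{jk}$ and $\hat\beta_{jk}=\hat\mu_n\psi_{jk}$. Choose $2^{j_0}\sim n^{1/(2s+1)}$, and let $j_1$ be the largest integer with $(j_1+1)2^{j_1}\le n$. Define

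$$\hat f_n^{\rm non}=\sum_k\hat\alpha_{j_0k}\phi_{j_0k}+\sum_{j=j_0}^{j_1}\sum_k\hat\beta_{jk}\,1\{|\hat\beta_{jk}|>\lambda_j\}\,\psi_{jk},\qquad\lambda_j=c\sqrt{\frac{j-j_0+1}n}.$$

At level $j$, the sum runs over the $O(2^j)$ functions whose supports meet $[0,1]$. Level-dependent thresholds of this kind go back to Delyon and Juditsky [3].

**Theorem 4.2** *Let $1\le p<\infty$, $1\le r,q\le\infty$ and $s>1/r$. Put $s'=s-(1/r-1/p)_+$ and $\gamma=s'/(2(s-1/r)+1)$. Let $c$ be sufficiently large, depending on these parameters, on $L$ and on the wavelet. Then, uniformly over NR samples with common density $f\in\mathcal B^s_{r,q}(L)$,*

$$\big(\mathbf E\|\hat f_n^{\rm non}-f\|_p^p\big)^{1/p}\lesssim\begin{cases}n^{-s/(2s+1)},&r>p/(2s+1),\\ (\ln n)\,(\ln n/n)^\gamma,&r=p/(2s+1),\\ (\ln n/n)^\gamma,&r<p/(2s+1).\end{cases}$$

*Proof* We may assume that $n$ is large. Put $\rho=\min(r,p)$. Theorem 1.2 and Hölder's inequality give $\|\beta_{j\cdot}\|_\rho\lesssim2^{-j(s+1/2-1/\rho)}$.

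Let $e_{jk}=\hat\beta_{jk}-\beta_{jk}$. Lemma 3.3 applies with $v\lesssim n$ and $b\lesssim2^{j/2}$. For $j_0\le j\le j_1$ and $c$ large, it gives

$$\mathbf E|e_{jk}|^{2p}\lesssim n^{-p},\qquad\mathbf P(|e_{jk}|>\lambda_j/2)\lesssim2^{-2p(j-j_0)}. \tag{9}$$

The same moment bound holds for the scaling coefficients.

The error of a thresholded coefficient is at most

$$3\min(|\beta_{jk}|,\lambda_j)+3|e_{jk}|\,1\{|e_{jk}|>\lambda_j/2\}.$$

By (9), the Cauchy–Schwarz inequality and Theorem 1.2, the second term contributes $O(2^{j/2}n^{-1/2}2^{-(j-j_0)})$ at level $j$, in the norm $(\mathbf E\|\cdot\|_p^p)^{1/p}$. These terms and the scaling coefficients together contribute $O((2^{j_0}/n)^{1/2})$. The levels above $j_1$ contribute $O(2^{-j_1s'})$.

To bound the first term, put $\zeta=(p-\rho)/2-\rho s$ and use $\min(|\beta|,\lambda)^p\le\lambda^{p-\rho}|\beta|^\rho$ and $\|\beta_{j\cdot}\|_p\le\|\beta_{j\cdot}\|_\rho$. Minkowski's inequality yields

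$$\big(\mathbf E\|\hat f_n^{\rm non}-f\|_p^p\big)^{1/p}\lesssim n^{-\frac s{2s+1}}+\Big(\frac{\ln n}n\Big)^{s'}+\sum_{j=j_0}^{j_1}\min\big\{\lambda_j^{1-\rho/p}2^{j\zeta/p},\ 2^{-js'}\big\}. \tag{10}$$

If $r>p/(2s+1)$, then $\zeta<0$ and $s'>s/(2s+1)$. The sum in (10) is bounded by a multiple of $n^{-(1-\rho/p)/2}2^{j_0\zeta/p}\sim n^{-s/(2s+1)}$.

Otherwise $\rho=r$, $\zeta\ge0$ and $\gamma\le\min\{s',\,s/(2s+1)\}$. Split the sum at $2^{j_*}\sim(n/\ln n)^{1/(2(s-1/r)+1)}$. Below $j_*$ use the first entry of the minimum, with $\lambda_j\lesssim\sqrt{\ln n/n}$. Above $j_*$ use the second. Both bounds have order $(\ln n/n)^\gamma$ at $j_*$. The two sums are geometric, except that $\zeta=0$ produces a factor $\ln n$. □

The following example shows that NR cannot be replaced by ND.

**Example 4.1** Let $n=3N$. Let $B_1,\dots,B_n$ be a uniform random arrangement of $N$ copies each of $0,1,2$, and let $\theta$ be an independent fair sign. Fix a smooth density $w$ supported in $[0,1]$, with $w\ge1$ on $[\frac14,\frac34]$. Fix also a nonzero smooth function $\chi_0$ supported in $[\frac14,\frac34]$. Put

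$$\chi(x)=a\,n^{-1/2}\chi_0(x)\sin(Mx),\qquad1\le M\le\sqrt n.$$

The constant $a>0$ is chosen so that $\|\chi\|_\infty^2\le1/(2n)$ and $\|\chi'\|_\infty\le1$.

Given $B$ and $\theta$, let the offsets $X_i-B_i$ be independent, with density $w+\theta\chi'$ if $B_i=1$ and density $w$ otherwise. Denote the conditional marginal density by $f_\theta$ and its distribution function by $F_\theta$. The unconditional ones are $f_0$ and $F_0$.

We check that the sample is ND, both given $\theta$ and unconditionally. Fix $x_1,\dots,x_n$, and suppose that $k$ of them lie in $[1,2)$. Condition on the offsets that each variable would have in each of the three cells. Each event $\{X_i\le x_i\}$ is then impossible, certain, equal to $\{B_i=0\}$, or equal to $\{B_i\le1\}$. At least $k$ of the events are of the last two kinds.

Impose those of the form $\{B_i=0\}$ first. After $l$ constraints, the next has conditional probability $(N-l)_+/(3N-l)$ or $(2N-l)_+/(3N-l)$. This is at most $e^{-l/(2n)}$ times its unconditional probability. Therefore

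$$\mathbf P(X_i\le x_i\text{ for all }i\mid\theta)\le e^{-k(k-1)/(4n)}\prod_iF_\theta(x_i).$$

We have $F_\theta(x_i)=F_0(x_i)(1+\theta z_i)$, where $|z_i|\le\|\chi\|_\infty$ and at most $k$ of the $z_i$ are nonzero. Hence

$$\mathbf E\prod_i(1+\theta z_i)\le\sum_m\binom k{2m}(2n)^{-m}\le e^{k(k-1)/(4n)}.$$

This proves the lower orthant inequalities. The upper ones follow by reflection.

First take $M=n^{1/(2s+2)}$. After rescaling to $[0,1]$, the densities $f_0$ and $f_1$ lie in a fixed Besov ball of smoothness $s$, and $\|f_1-f_0\|_p\sim n^{-s/(2s+2)}$. The unconditional law of the sample dominates one half of its law given $\theta=1$. So every estimator satisfies

$$\mathbf E\|\hat f-f\|_p^p\gtrsim n^{-sp/(2s+2)}$$

for one of these two ND samples. This contradicts Theorem 2.1 of [20] for $r\ge p$, and Theorem 3.1 of [20] for $p/(2s+1)<r<p$.

Next take $M=\sqrt n$ and $A=\{x:\chi'(x-1)>0\}$. Then $|\mathbf E[\hat\mu_n(A)\mid\theta]-\mu(A)|\gtrsim1$. Thus Theorems 3.1 and 3.2 fail under ND even for a single set. By exchangeability, $\operatorname{Cov}(1_A(X_1),1_A(X_2))\gtrsim1$ for large $n$, so (5) fails already for $k=2$.

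**Remark 4.1** Independent samples are NR, so the lower bounds of [9] apply. For $L$ large enough, the first and third rates in Theorem 4.2 are therefore minimax, and the second is minimax up to its extra logarithm. The rate in Theorem 3.2 is likewise the optimal one for independent data.

**Remark 4.2** Theorem 3.2 is a bound in expectation, and (7) need not preserve the independent rate for classes larger than VC classes. We do not prove Talagrand's concentration inequality under NR, nor an extension of the bounded differences inequality of [13] to real variables.
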